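\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Trade-off between Content Freshness and Refresh Cost\\
from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache pays for every refresh, and it also pays for the time by which it
lags behind its source. Ling and Mi computed the long-run mean average cost
of periodic refresh under Poisson updates. For a positive refresh cost and
an unbounded age-related cost with positive derivative, they proved that
exactly one refresh interval is optimal and gave its equation. We give a
short, self-contained proof of this theorem. Comparing two cycles that end
at the same refresh yields one inequality, from which the cost formula and
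the existence and uniqueness of the optimum are all read off. The proof uses
no derivative, and of the Poisson process it uses only stationarity and the
mean number of updates in an interval. In place of a positive derivative, it
is enough that the age-related cost be continuous and strictly increasing.
\end{abstract}

\section{Introduction}

Web caches and search engines keep copies of content that changes without
notice. A copy is brought up to date by polling its source. Each poll
consumes resources, while each change at the source does more harm the
longer it goes unseen. The operator must therefore decide how long to wait
between polls.

Cho and Garcia-Molina \cite{Cho} studied the freshness of such copies under
Poisson updates. Ling and Mi \cite{LingMi} attached a price to each refresh
and an age-related cost to each update. Their main result
\cite[Theorem~1]{LingMi} gives the long-run cost of periodic refresh and
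identifies its unique minimizer. To prove it, they compute the mean cost of
a cycle by summing the gamma densities of the update times. They then
differentiate the average cost, differentiate an auxiliary function to show
that it is monotone, and show by a separate estimate that this function is
unbounded.

Both halves of that argument have standard alternatives. The mean cost of a
cycle follows from Campbell's formula \cite{Kingman}, or from the
order-statistics property of Poisson arrivals \cite{Ross}. The resulting
minimization has the same form as the minimal-repair problem of Barlow and
Hunter \cite{BarlowHunter}. It is covered by the marginal cost analysis of
Berg \cite{Berg}, developed further in \cite{AvenDekker,Frenk}, which
locates the optimum where marginal and average cost agree. It can also be
treated by Dinkelbach's parametric method \cite{Dinkelbach}, which Sun and
Cyr \cite{SunCyr} apply to data freshness. Related models of staleness are
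studied in \cite{Ferguson,Li}. The shortest earlier route known to us is
thus to evaluate the cost by one of these tools and then to minimize it by
another.

In this paper one observation does both jobs. If a cycle is lengthened at
its \emph{beginning}, the updates that it already contains keep their ages,
so the extra cost is bounded on both sides by counting the added updates.
Summing these bounds gives the cost formula. Comparing with a cycle of
length one shows that the optimality equation has a root. Evaluating the
bounds at a root shows that it is strictly better than every other interval.

The results are those of Ling and Mi, under slightly weaker hypotheses. The
bounds themselves are a form of Young's inequality \cite{Young}, that is, of
the fact that a convex function lies above its tangents. Optimizing an
average by means of a tangent is also classical; it is the geometry behind
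marginal cost analysis and behind Charnov's marginal value theorem
\cite{Charnov}. Our contribution is to obtain the tangent inequality
directly from the model, before any formula is known, and to let it carry
the whole proof.

{\it Section 2} describes the model for one cache element, proves the
theorem, and draws the consequences for changes of parameters and for random
refresh. {\it Section 3} treats several elements that share a refresh
interval. {\it Section 4} sums up.

\section{Formulation and Main Results}

We first recall the model of \cite{LingMi}. Updates reach the server at the
times $S_1<S_2<\cdots$ of a Poisson process with rate $\lambda>0$. A refresh
costs $C_r>0$. The age-related cost is a nondecreasing function
$C_a\colon[0,\infty)\to[0,\infty)$.

\begin{definition}
A cycle is an interval $(u,v]$ that starts with a fresh copy and ends with
the next refresh. An update at time $S_n\in(u,v]$ has age $v-S_n$ at that
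refresh, and the cost of the cycle is
\[
C_r+\sum_{n:\;u<S_n\le v}C_a(v-S_n).
\]
\end{definition}

By stationarity, the mean of this cost depends only on the length $x=v-u$.
We denote it by $K(x)$ and put $K(0)=C_r$. It is finite, being at most
$C_r+\lambda xC_a(x)$.

\begin{definition}
When the refreshes take place at $T,2T,\ldots$, the long-run mean average
cost is
\[
C(T)=\lim_{t\to\infty}
\frac{E(\text{cost of the cycles completed by time }t)}{t}.
\]
\end{definition}

Charging for the unfinished cycle as well would add at most $K(T)$ to the
numerator and leave the limit unchanged. The following theorem contains
\cite[Theorem~1]{LingMi}, since a function with a positive derivative is
continuous and strictly increasing.

\begin{theorem}\label{thm:main}
For every $T>0$,
\begin{equation}\label{eq:cost}
C(T)=\frac{C_r}{T}+\frac{\lambda}{T}\int_0^T C_a(t)\,dt .
\end{equation}
If, in addition, (i) $C_a$ is continuous and strictly increasing on
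$(0,\infty)$, and (ii) $C_a(\infty)=\infty$, then $C$ has exactly one
minimizer $T^*>0$, and $T^*$ is the only positive solution of
\begin{equation}\label{eq:opt}
TC_a(T)-\int_0^T C_a(t)\,dt=\frac{C_r}{\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
For $0\le x<y$, compare the cycles $(y-x,y]$ and $(0,y]$. They end at the
same refresh, so their common updates cost the same in both. The longer
cycle contains on average $\lambda(y-x)$ further updates, whose ages almost
surely lie strictly between $x$ and $y$. Hence
\begin{equation}\label{eq:key}
\lambda(y-x)\,C_a(x)\;\le\;K(y)-K(x)\;\le\;\lambda(y-x)\,C_a(y),
\end{equation}
and under (i) both inequalities are strict.

Summing Eq(\ref{eq:key}) over any partition of $[0,T]$ places $K(T)-C_r$
between the left and right Riemann sums of the monotone function
$\lambda C_a$. Thus $K(T)=C_r+\lambda\int_0^TC_a(t)\,dt$. Since
$C(T)=\lim_{t\to\infty}\lfloor t/T\rfloor K(T)/t=K(T)/T$, this proves
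Eq(\ref{eq:cost}).

Now assume (i) and (ii). Put $\varphi(x)=\lambda xC_a(x)-K(x)$, so that
Eq(\ref{eq:opt}) reads $\varphi(T)=0$. The left half of Eq(\ref{eq:key}),
and the right half with $x$ and $y$ exchanged, rearrange to
\begin{equation}\label{eq:tangent}
\varphi(x)>\lambda y\,C_a(x)-K(y)
\qquad\text{for all distinct } x,y>0 .
\end{equation}
Taking $y=1$ gives $\varphi(\infty)=\infty$. As $\varphi$ is continuous and
$\varphi(0+)=-C_r<0$, it has a positive zero. At any such zero $x$, dividing
Eq(\ref{eq:tangent}) by $y$ gives
\[
C(y)>\lambda C_a(x)=C(x)\qquad\text{for all positive } y\ne x .
\]
So every positive zero of $\varphi$ is a strict global minimizer of $C$, and
there can be only one of those.
\end{proof}

\noindent{\bf Remark 1}: The proof does not use the independence of
increments or the distribution of $S_n$. It holds word for word when the
updates form any stationary point process with rate $0<\lambda<\infty$. The
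function $\varphi$ is the auxiliary function of \cite{LingMi}, but we need
neither its monotonicity nor its relation to the derivative of $C$.
\medskip

For the linear cost $C_a(t)=ct$ with $c>0$, Eq(\ref{eq:opt}) gives
$T^*=\sqrt{2C_r/(\lambda c)}$, and
$C(T^*)=\lambda C_a(T^*)=\sqrt{2\lambda cC_r}$, as in
\cite[Corollary~1]{LingMi}. For a general cost, the dependence of $T^*$ on
the data \cite[Theorems~2--4]{LingMi} can also be seen without
differentiating.

\begin{corollary}
Under (i) and (ii), $T^*$ is a strictly increasing function of
$C_r/\lambda$. If two age-related costs $C_{a1}$ and $C_{a2}$ satisfy (i)
and (ii), and $C_{a2}-C_{a1}$ is nondecreasing, then for the same $C_r$ and
$\lambda$ their optimal intervals satisfy $T_1^*\ge T_2^*$.
\end{corollary}

\begin{proof}
The left side of Eq(\ref{eq:opt}) is
$\psi(T)=\int_0^T(C_a(T)-C_a(t))\,dt$. It is strictly increasing, because
both the positive integrand and the range of integration grow with $T$. This
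gives the first claim. In the second, the corresponding functions satisfy
$\psi_2\ge\psi_1$, so $\psi_2(T_1^*)\ge C_r/\lambda=\psi_2(T_2^*)$.
\end{proof}

We turn to random refresh. Let the cycle lengths be independent copies of a
positive random variable $Y$ with distribution $H$ and finite mean $\mu$,
and let them be independent of the Poisson updates. Here, and only here, we
use the renewal reward theorem \cite[Section~3.6]{Ross}: if the pairs
(length, cost) of successive cycles are {\it iid} with finite means, then the
long-run mean average cost is the mean cost divided by the mean length. By
truncation this extends to nonnegative costs with infinite mean. The
long-run mean average cost is therefore $C_H=E(K(Y))/\mu$. The next result is
\cite[Theorem~5]{LingMi}, together with the equality case noted there.

\begin{theorem}
Under (i) and (ii), $C_H\ge C(\mu)$, with equality only if $Y=\mu$ almost
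surely. Consequently $\min_H C_H=C(T^*)$.
\end{theorem}

\begin{proof}
Eq(\ref{eq:tangent}) with $x=\mu$ and $y=Y$ gives
$K(Y)\ge K(\mu)+\lambda(Y-\mu)C_a(\mu)$, with strict inequality when
$Y\ne\mu$. Take expectations, as in the usual proof of Jensen's inequality,
and divide by $\mu$. Finally, $C(\mu)\ge C(T^*)$, and the constant $Y=T^*$
attains this value.
\end{proof}

\section{Refreshing Several Content Elements}

Suppose that $M$ elements are refreshed together at intervals of length $T$.
Element $i$ has Poisson updates with rate $\lambda_i>0$, a refresh cost
$C_{r,i}>0$, and a nonnegative nondecreasing age-related cost $C_{a,i}$.
Following \cite[Section~3]{LingMi}, we reduce this to a single element by
putting
\[
\bar C_r=\frac1M\sum_{i=1}^M C_{r,i},\qquad
\bar C_a(t)=\frac1M\sum_{i=1}^M\lambda_iC_{a,i}(t).
\]

\begin{theorem}
The long-run mean average cost of the $M$ elements is
\[
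M\left[\frac{\bar C_r}{T}+\frac1T\int_0^T\bar C_a(t)\,dt\right].
\]
If $\bar C_a$ satisfies (i) and (ii), this cost has exactly one minimizer,
which is the only positive solution of
$T\bar C_a(T)-\int_0^T\bar C_a(t)\,dt=\bar C_r$.
\end{theorem}

\begin{proof}
Add Eq(\ref{eq:cost}) over the elements. The bracket is the cost of one
element with rate $1$, refresh cost $\bar C_r$ and age-related cost
$\bar C_a$, so Theorem~\ref{thm:main} applies.
\end{proof}

By Tonelli's theorem, the averages over $i$ may be replaced by finite-valued
integrals against a distribution of rates, as in \cite[Theorem~6]{LingMi}.

\section{Conclusion}

The theorem of Ling and Mi rests on the fact that moving the start of a
cycle leaves the ages of its remaining updates unchanged. Counting the
updates gained or lost gives Eq(\ref{eq:key}), which determines the cost for
every nonnegative nondecreasing age-related cost. When that cost is also
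continuous, strictly increasing and unbounded, and a refresh has a positive
price, two substitutions in the same inequality give the existence and
uniqueness of the optimal refresh interval.

\end{document}
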